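# Short Proofs for Initial State Privacy of Nonlinear Systems on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Kawano, Xie and Cao showed that suitably scaled independent Laplacian noise makes the initial state of an output incrementally bounded discrete-time system differentially private. We prove their theorem in full with two inequalities, by applying the classical Laplace density argument once, in a weighted norm on output sequences. We also prove their contraction criterion directly, for positive rates and with distance measured along paths in the invariant set, as in their proof. Finally, for linear systems with a bounded positive scalar parameter, a bounded initial state, and a system matrix with bounded norm and derivative, we derive their parameter privacy theorem without contraction analysis or Schur complements. The resulting noise requirement is never larger than theirs.

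## 1 Introduction

The outputs of a dynamical system carry information about its initial state, and adding noise limits what an observer can learn from them. When the state lies on a manifold, a Riemannian distance is a natural way to specify which initial states should be hard to distinguish. Liu, Kawano, Xie and Cao [1] developed a privacy analysis for this setting. Their main theorem converts a bound on the separation of output trajectories into a noise schedule. Two further theorems verify such a bound, first under a contraction condition and then for a linear system with a private parameter. This paper gives short, self-contained proofs of these three results.

#### Literature Review

Calibrating Laplacian noise to an $\ell_1$ sensitivity is due to Dwork, McSherry, Nissim and Smith [2]. Hardt and Talwar [3, Theorem 4.3] use the same density comparison with a general norm, as an instance of the exponential mechanism [4]. Privacy relative to a general distance is studied in [5]. In control, time-varying Laplacian noise appears in the consensus algorithm of [6], and incremental properties of nonlinear systems are used for privacy in [7, 8]. More recently, [9] has treated linear mechanisms on affine manifolds. Estimating the length of a path transported by the dynamics is the standard method of contraction analysis [10]; discrete-time versions are given in [8, Theorem 2] and [11].

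The only earlier proofs of the three statements that we know are those in [1]. There, the main theorem is proved by factoring the probability of a product event and estimating one integral for each time step; the extension to general events is left implicit. The contraction criterion is deduced from an external theorem. The parameter theorem is then obtained from that criterion through a time-varying metric and a Schur complement computation.

#### Contribution

Our theorems are numbered as their counterparts in [1].

1. We prove the main theorem, Theorem 3.2, for any distance and all Borel events. One norm on the whole output sequence removes the factorization, the separate integrals and the extension from product events.
2. We prove the contraction criterion, Theorem 3.3, from the chain rule. The rates are positive and the distance is measured along paths in the invariant set, as in the proof in [1]. An example shows that the ambient distance cannot be used in general.
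3. We prove the parameter theorem, Theorem 4.1, by telescoping a difference of matrix powers. Under the boundedness assumptions of [1], this gives a sensitivity bound that is never larger and has no auxiliary rate to tune.

The first two proofs simplify those in [1], but their methods are the classical ones of [2, 3] and [8, 10]. We do not claim an argument simpler than the classical density comparison itself; rather, the main theorem needs only that comparison and one telescoping sum. The third proof takes a different route from [1] and gives the largest saving.

#### Organization

Section 2 fixes the model and the privacy notion. Section 3 proves the main theorem and the contraction criterion. Section 4 treats private parameters, Section 5 compares noise levels on the example of [1], and Section 6 concludes.

#### Notation

We write $|\cdot|$ for the $\ell_1$ norm, and $|\cdot|_2$ for the Euclidean norm and the matrix norm it induces. Thus $|u|\le\sqrt m\,|u|_2$ on $\mathbb R^m$. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite. A class $\mathcal K$ function is a continuous, strictly increasing function $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. For $b>0$, the distribution $\operatorname{Lap}(0,b)$ has density $(2b)^{-1}e^{-|v|/b}$.

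Throughout, $\mathcal M$ is a smooth connected manifold with a $C^1$ Riemannian metric $\tilde P$. For a tangent vector $w$ at $x$, put $|w|_{\tilde P}:=(w^\top\tilde P(x)w)^{1/2}$. If any two points of $\mathcal D\subseteq\mathcal M$ can be joined by a $C^1$ path in $\mathcal D$, define

$$
d_{\mathcal D}(x,x'):=\inf_\gamma\int_0^1|\dot\gamma(s)|_{\tilde P}\,ds,
$$

where $\gamma:[0,1]\to\mathcal D$ ranges over such paths from $x$ to $x'$. In particular, $d_{\mathcal M}$ is the Riemannian distance.

## 2 Preliminaries

Fix an arbitrary initial time $k_0\in\mathbb Z$. For $k\ge k_0$, the system is

$$
x_{k+1}=f_k(x_k),\qquad y_k=h_k(x_k)+v_k, \tag{1}
$$

with $C^1$ maps $f_k:\mathcal M\to\mathcal M$ and $h_k:\mathcal M\to\mathbb R^m$. Each component of $v_k$ has distribution $\operatorname{Lap}(0,b_k)$, where $b_k>0$ is deterministic. The noise is independent across components and times.

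The initial state is a deterministic point of a set $\mathcal C\subseteq\mathcal M$. Let $\phi_k(x)$ be the state at time $k$ when $x_{k_0}=x$, and put $g_k:=h_k\circ\phi_k$. The data released up to time $k$ form the mechanism

$$
y_{[k_0,k]}=g(x,k)+v_{[k_0,k]},\qquad g(x,k):=\big(g_{k_0}(x),\dots,g_k(x)\big). \tag{2}
$$

Let $d$ be any distance on $\mathcal C$, for example $d_{\mathcal M}$. The next two definitions follow [1].

**Definition 2.1.** For $\zeta>0$, the *adjacency set* is

$$
\operatorname{Adj}^\zeta_d:=\{(x,x')\in\mathcal C\times\mathcal C: d(x,x')\le\zeta\}.
$$

**Definition 2.2.** Let $0=\epsilon_{k_0-1}<\epsilon_{k_0}<\epsilon_{k_0+1}<\cdots$. The mechanism (2) is *$\epsilon_k$-differentially private* for $\operatorname{Adj}^\zeta_d$ if

$$
\mathbb P\big(g(x,k)+v_{[k_0,k]}\in\mathcal S\big)\le e^{\epsilon_k}\,\mathbb P\big(g(x',k)+v_{[k_0,k]}\in\mathcal S\big) \tag{3}
$$

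for every $k\ge k_0$, every $(x,x')\in\operatorname{Adj}^\zeta_d$ and every Borel set $\mathcal S\subseteq\mathbb R^{m(k-k_0+1)}$.

## 3 Differential Privacy Analysis

The dynamics enter the main theorem only through the following property, introduced in [1].

**Definition 3.1.** The system (1) is *output incrementally bounded* with respect to $d$ if, for some class $\mathcal K$ function $\alpha$ and some numbers $\lambda_k\ge0$,

$$
|g_k(x)-g_k(x')|\le\lambda_k\,\alpha\big(d(x,x')\big)\qquad\text{for all }x,x'\in\mathcal C,\ k\ge k_0. \tag{4}
$$

**Theorem 3.2** ([1, Theorem 3.2]). *Let $\zeta>0$ and suppose that (4) holds. If*

$$
b_k\ge\frac{\lambda_k\,\alpha(\zeta)}{\epsilon_k-\epsilon_{k-1}}\qquad\text{for all }k\ge k_0, \tag{5}
$$

*then the mechanism (2) is $\epsilon_k$-differentially private for $\operatorname{Adj}^\zeta_d$.*

**Proof.** Fix $k$ and an adjacent pair $(x,x')$, and write $g=g(x,k)$, $g'=g(x',k)$. By independence, $v_{[k_0,k]}$ has density $c\,e^{-\|u\|}$, where $c$ is a constant and $\|u\|:=\sum_{i=k_0}^k|u_i|/b_i$ is a norm. By (4) and (5),

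$$
\|g-g'\|\le\sum_{i=k_0}^k(\epsilon_i-\epsilon_{i-1})=\epsilon_k .
$$

The triangle inequality therefore gives

$$
c\,e^{-\|u-g\|}\le e^{\epsilon_k}\,c\,e^{-\|u-g'\|}\qquad\text{for every }u.
$$

Integrating over $\mathcal S$ yields (3). ∎

The passage from the first inequality to the second loses nothing. The ratio of the two densities is continuous and equals $e^{\|g-g'\|}$ at $u=g$. Hence, if $\|g-g'\|>\epsilon_k$, then (3) fails on a small ball around $g$. For a given pair and horizon, (3) thus holds for all $\mathcal S$ exactly when $\|g-g'\|\le\epsilon_k$.

We next give the differential test for (4).

**Theorem 3.3** ([1, Theorem 3.3]). *Suppose that $f_k(\mathcal C)\subseteq\mathcal C$ for all $k\ge k_0$ and that any two points of $\mathcal C$ are joined by a $C^1$ path in $\mathcal C$. Let $c_1,c_2>0$, $\lambda_k>0$ and positive semidefinite $P(x,k)$ satisfy*

$$
c_1^2\,\frac{\partial^\top h_k(x)}{\partial x}\frac{\partial h_k(x)}{\partial x}\preceq P(x,k)\preceq c_2^2\,\tilde P(x), \tag{6a}
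$$

$$
\lambda_k^2\,\frac{\partial^\top f_k(x)}{\partial x}P(f_k(x),k+1)\frac{\partial f_k(x)}{\partial x}\preceq\lambda_{k+1}^2\,P(x,k) \tag{6b}
$$

*for all $x\in\mathcal C$ and $k\ge k_0$. Then (4) holds with $d=d_{\mathcal C}$ and $\alpha(r)=\sqrt m\,c_2\,r/(c_1\lambda_{k_0})$.*

**Proof.** Let $\gamma$ be a $C^1$ path in $\mathcal C$ from $x$ to $x'$. The path $\gamma_k:=\phi_k\circ\gamma$ also lies in $\mathcal C$. Put $V_k:=\dot\gamma_k^\top P(\gamma_k,k)\dot\gamma_k$. By the chain rule and (6b), $V_k(s)/\lambda_k^2$ is nonincreasing in $k$ for each $s$. Together with (6a), this gives

$$
c_1\left|\frac{d}{ds}g_k(\gamma(s))\right|_2\le\sqrt{V_k(s)}\le\frac{\lambda_k}{\lambda_{k_0}}\sqrt{V_{k_0}(s)}\le c_2\frac{\lambda_k}{\lambda_{k_0}}\,|\dot\gamma(s)|_{\tilde P}.
$$

Integrating the outer terms over $[0,1]$ and taking the infimum over $\gamma$, we obtain

$$
|g_k(x)-g_k(x')|_2\le\frac{c_2\lambda_k}{c_1\lambda_{k_0}}\,d_{\mathcal C}(x,x').
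$$

The claim follows from $|\cdot|\le\sqrt m\,|\cdot|_2$. ∎

The notation section of [1] defines distance by paths in $\mathcal M$, whereas the proof of [1, Theorem 3.3] takes paths in $\mathcal C$. The two distances agree when $\mathcal C=\mathcal M$, or when $\mathcal C$ contains a minimizing geodesic between any two of its points. In general, the convention used in that proof is needed.

**Example 3.4.** Take $\mathcal M=\mathbb R^2$, $\tilde P=P=I_2$, $f_k=\mathrm{id}$, and

$$
h_k(p,q)=p\cos q,\qquad \mathcal C=\{(p,q):p\sin q=0\}.
$$

The set $\mathcal C$ consists of the line $p=0$ and the lines $q\in\pi\mathbb Z$. Any two of its points are joined by a smooth path in $\mathcal C$ that comes to rest at each corner. On $\mathcal C$, the gradient of $h_k$ is $(\cos q,0)$, so (6a) and (6b) hold with $c_1=c_2=\lambda_k=1$. However, $(p,0)$ and $(p,\pi)$ are at ambient distance $\pi$, while their outputs differ by $2|p|$. Since $p$ is arbitrary, no bound (4) holds with $d=d_{\mathcal M}$. ◁

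## 4 Application in System Parameter Protection

Let $A:(0,\infty)\to\mathbb R^{n\times n}$ be of class $C^1$. Following [1], we treat the private parameter $\theta$ as a constant state:

$$
z_{k+1}=A(\theta_k)z_k,\qquad\theta_{k+1}=\theta_k,\qquad y_k=z_k+v_k. \tag{7}
$$

Here $\mathcal M=\mathbb R^n\times(0,\infty)$ and $m=n$. The initial states range over

$$
\mathcal C=\{(z,\theta):|z|_2\le\mu,\ 0<\theta\le\bar\theta\},
$$

which includes those allowed by the $\ell_1$ bound $|z|\le\mu$ in [1]. The metric $\tilde P=\operatorname{diag}(I_n,\theta^{-2})$ is Euclidean in the coordinates $(z,\log\theta)$, so its distance is

$$
d\big((z,\theta),(z',\theta')\big)=\Big(|z-z'|_2^2+\log^2(\theta/\theta')\Big)^{1/2}. \tag{8}
$$

The statement in [1] displays only the entry $\theta^{-2}$; the constants in its proof correspond to this product metric. For $z=z'$, (8) is the Rao–Fisher distance $|\log(\theta/\theta')|$, so protection of the parameter alone is included.

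**Theorem 4.1.** *Suppose that $|A(\theta)|_2\le\lambda$ and $|dA(\theta)/d\theta|_2\le1$ on $(0,\bar\theta]$. With the convention $0^0=1$, define*

$$
L_0:=1,\qquad L_j:=\Big(\lambda^{2j}+\big(j\lambda^{j-1}\mu\bar\theta\big)^2\Big)^{1/2}\quad(j\ge1).
$$

*For $\zeta>0$ and the distance (8), the mechanism (2) of the system (7) is $\epsilon_k$-differentially private for $\operatorname{Adj}_d^\zeta$ if*

$$
b_k\ge\frac{\sqrt n\,\zeta\,L_{k-k_0}}{\epsilon_k-\epsilon_{k-1}}\qquad\text{for all }k\ge k_0. \tag{9}
$$

*Moreover, for every $\bar\lambda>\lambda$ and $j\ge0$,*

$$
L_j\le\bar\lambda^{\,j}\max(\bar\theta\beta,1),\qquad\beta:=\frac{\bar\lambda\mu}{\bar\lambda^2-\lambda^2}. \tag{10}
$$

Replacing $L_{k-k_0}$ in (9) by the bound (10) gives exactly the noise condition of [1, Theorem 4.1]. That theorem therefore follows, and its assumption $\lambda\le1$ is not needed.

**Proof.** Take $x=(z,\theta)$ and $x'=(z',\theta')$ in $\mathcal C$, and write $A=A(\theta)$, $B=A(\theta')$. The mean value inequality gives

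$$
|A-B|_2\le|\theta-\theta'|\le\bar\theta\,|\log(\theta/\theta')|.
$$

For $j\ge1$ we have $A^jz-B^jz'=A^j(z-z')+\sum_{i=0}^{j-1}A^i(A-B)B^{j-1-i}z'$. Hence, by the Cauchy–Schwarz inequality,

$$
|A^jz-B^jz'|_2\le\lambda^j|z-z'|_2+j\lambda^{j-1}\mu\bar\theta\,|\log(\theta/\theta')|\le L_j\,d(x,x').
$$

For $j=0$, the bound $|z-z'|_2\le L_0\,d(x,x')$ is immediate. Thus (4) holds with $\lambda_k=L_{k-k_0}$ and $\alpha(r)=\sqrt n\,r$, and Theorem 3.2 proves the first assertion.

Inequality (10) is clear for $j=0$. For $j\ge1$, put $\rho:=\lambda/\bar\lambda\in[0,1)$ and $K:=\max(\bar\theta\beta,1)$, so that $\mu=\beta\bar\lambda(1-\rho^2)$. The arithmetic–geometric mean inequality gives $j\rho^{j-1}\le\sum_{i=0}^{j-1}\rho^{2i}$, and therefore

$$
j\lambda^{j-1}\mu\bar\theta=\bar\theta\beta\,\bar\lambda^{\,j}\,j\rho^{j-1}(1-\rho^2)\le K\bar\lambda^{\,j}(1-\rho^{2j}).
$$

Since $K\ge1$ and $0\le\rho^{2j}\le1$, we conclude that

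$$
L_j^2\le K^2\bar\lambda^{2j}\big(\rho^{2j}+(1-\rho^{2j})^2\big)\le K^2\bar\lambda^{2j}. \qquad ∎
$$

The next example shows that the Lipschitz constant $\sqrt n\,L_j$ found in this proof cannot be reduced when $n=2$.

**Example 4.2.** Let $\lambda,\mu>0$, identify $\mathbb R^2$ with $\mathbb C$, and let $A(\theta)$ be multiplication by $\lambda e^{\mathrm i\theta/\lambda}$. Then $|A(\theta)|_2=\lambda$ and $|dA(\theta)/d\theta|_2=1$. Fix $j\ge0$, and put $a_1=\lambda^j/L_j$ and $a_2=j\lambda^{j-1}\mu\bar\theta/L_j$. The path

$$
z(s)=\mu e^{\mathrm i(\psi-a_1s/\mu)},\qquad\theta(s)=\bar\theta e^{-a_2s},\qquad s\ge0,
$$

lies in $\mathcal C$ and has unit speed. At $s=0$, the Euclidean speed of $A(\theta(s))^jz(s)$ is $\lambda^ja_1+j\lambda^{j-1}\mu\bar\theta a_2=L_j$. Choose the phase $\psi$ so that this velocity is parallel to $(1,1)$. Its $\ell_1$ norm is then $\sqrt2\,L_j$. ◁

This example concerns each time step separately. It does not show that the schedule (9) is optimal for a given $\zeta$.

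## 5 A Numerical Example

The exo-system in [1, Section 5] is a planar rotation by a private angle. Its constants are $n=2$, $\lambda=\bar\theta=\zeta=1$ and $\mu=300$. Only the first output coordinate is published there. Theorem 4.1 still applies, because an event for that coordinate is also an event for the full output.

Write $j=k-k_0$. The first privacy budget considered in [1] has increments $\epsilon_k-\epsilon_{k-1}=100\cdot1.1^j$, and the choice $\bar\lambda=1.1$ made there gives the constant noise scale $b_k\approx22.2$. For the same budget, (9) allows

$$
b_k=\frac{\sqrt{2\,\big(1+(300j)^2\big)}}{100\cdot1.1^{\,j}}.
$$

| $j$ | 0 | 10 | 50 | 100 |
|---|---|---|---|---|
| $b_k$ in [1] | 22.2 | 22.2 | 22.2 | 22.2 |
| $b_k$ from (9) | 0.014 | 16.4 | 1.81 | 0.031 |

The scale tends to zero because $L_j$ grows linearly while the budget increments grow exponentially. This budget is very permissive, and we use it only to compare the two conditions.

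## 6 Conclusions

The main theorem of [1] follows from a telescoping sum and the triangle inequality in the norm defined by the noise density. With positive rates and distance measured inside the invariant set, the contraction criterion follows from the chain rule. Under the bounds of Section 4, the parameter theorem needs no contraction analysis: a direct estimate of matrix powers proves it, with a noise requirement that is never larger than the original one.

## References

[1] Liu L, Kawano Y, Xie A, Cao M. Initial state privacy of nonlinear systems on Riemannian manifolds. arXiv:2503.24089, 2025.

[2] Dwork C, McSherry F, Nissim K, Smith A. Calibrating noise to sensitivity in private data analysis. In: Theory of Cryptography Conference; 2006. p. 265–284.

[3] Hardt M, Talwar K. On the geometry of differential privacy. In: ACM Symposium on Theory of Computing; 2010. Theorem numbering as in arXiv:0907.3754.

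[4] McSherry F, Talwar K. Mechanism design via differential privacy. In: IEEE Symposium on Foundations of Computer Science; 2007.

[5] Chatzikokolakis K, Andrés ME, Bordenabe NE, Palamidessi C. Broadening the scope of differential privacy using metrics. In: Privacy Enhancing Technologies Symposium; 2013.

[6] Huang Z, Mitra S, Dullerud G. Differentially private iterative synchronous consensus. arXiv:1207.4262, 2012.

[7] Kawano Y, Cao M. Design of privacy-preserving dynamic controllers. IEEE Transactions on Automatic Control 2020;65(9):3863–3878.

[8] Le Ny J. Differentially private nonlinear observer design using contraction analysis. International Journal of Robust and Nonlinear Control 2020;30(11):4225–4243. Theorem numbering as in arXiv:1507.02250.

[9] Ren Z, Wang L, Yuan D, Shi G. Differential privacy on affine manifolds: Geometrically confined privacy in linear dynamical systems. arXiv:2601.14725, 2026.

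[10] Lohmiller W, Slotine JJE. On contraction analysis for non-linear systems. Automatica 1998;34(6):683–696.

[11] Kawano Y, Hosoe Y. Contraction analysis of discrete-time stochastic systems. arXiv:2106.05635, 2021.
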